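# A SHORT PROOF OF EFFICIENCY FOR RANK REGRESSION WITH WAVELET ESTIMATED SCORES

Claude

*Autonomous unpublished manuscript*

Key Words: Adaptive estimation; Asymptotic linearity; Rank statistics; Score function; Wavelets.

## ABSTRACT

We give a short proof that the one-step rank estimator of Kwessi, Abebe and De Souza, whose scores are estimated in a basis of smooth compactly supported wavelets, is asymptotically efficient. The setting is theirs: a Noether design, an error density with finite Fisher information and monotone score, and any $\sqrt n$-consistent initial estimator. The resolution level must grow slowly to infinity and the bandwidth must shrink slowly to zero, within a range that contains theirs. We also prove consistency of the estimated score and of the estimated asymptotic variance.

## 1 Introduction

Suppose that we observe

$$y_i=\mu+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

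with known $x_i\in\mathbb R^p$ and independent errors having a common distribution function $F$ and density $f$. Let $I=I(f)=\int (f'/f)^2f$ be the Fisher information. The rank estimator $\widehat\beta_F$ built from the score function

$$h(u)=h_F(u)=-\frac{f'(F^{-1}(u))}{f(F^{-1}(u))} \tag{1.2}$$

is asymptotically efficient. Its limiting covariance is $(I\Sigma)^{-1}$, where $\Sigma$ is the limiting covariance matrix of the design (Hettmansperger and McKean, 1998).

Since $F$ is unknown, $h$ has to be estimated. Van Eeden (1970) and Dionne (1981) reserved part of the sample for this purpose. Beran (1974) and Naranjo and McKean (1997) estimated the Fourier coefficients of $h$ from all of the data. Kwessi, Abebe and De Souza, cited below as KAD, used wavelet coefficients and second differences instead (see also Kwessi, 2011). More recently, Tu et al. (2026) treated non-monotone scores that are fixed, bounded and piecewise Lipschitz.

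The main theorem of KAD, their Theorem 4.2, says that one scoring step with the wavelet estimate $\widehat h$ has the same limit law as $\widehat\beta_F$. We prove it under conditions $(H_1)$–$(H_5)$ and (4.1) below. We also prove their Theorems 3.3, 4.1 and 4.3, and we keep their numbering. Compared with their article:

1. One deterministic inequality, Lemma 3.1, controls all estimated coefficients together. It takes the place of third order Taylor expansions of individual coefficients and needs only one derivative of the wavelets.

2. One variance bound for exchangeable variables then gives the asymptotic normality of the rank statistic. We invoke no limit theorem for rank statistics, no weighted empirical process theory and no Besov space theory.

3. The passage from the true slope to the random initial estimator, for which KAD print no proof, follows by writing $\widehat h$ as a difference of two nondecreasing functions, each close to a multiple of $h$.

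Several of the ideas are classical. Identity (3.5) is the starting point of Beran (1974) and of Naranjo and McKean (1997). Lemma 2.2(b) is an easy case of the approximation theorem of Hájek (1961), and differences of monotone scores appear in Hájek (1968). Deriving uniform linearity from contiguity and monotonicity is the method of Jurečková (1969), Jaeckel (1972) and Heiler and Willers (1988). Lemmas 2.4 and 3.1 are what allow us to apply these ideas directly to $\widehat h$.

Section 2 gives the assumptions and three lemmas. Section 3 deals with the score function and Section 4 with the slope.

## 2 Preliminaries

Ranks and $\widehat h$ depend only on differences of residuals, so we may take $\mu=0$, $\beta=0$ and $\sum_i x_i=0$. We write $|\cdot|$ for the Euclidean norm and $C$ for constants independent of $n$. The assumptions are as follows.

$(H_1)$ The real functions $\psi_{jk}\in C^1[0,1]$, with $j\ge0$ and finitely many $k$ for each $j$, form an orthonormal basis of $L^2(0,1)$, and $1$ is a finite linear combination of them. For some constant $A$, each $\psi_{jk}$ satisfies $\|\psi_{jk}'\|_\infty\le A2^{3j/2}$ and vanishes outside a closed interval (modulo 1) of length at most $A2^{-j}$. No point lies in more than $A$ intervals of the same level $j$.

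$(H_2)$ $\max_i|x_i|=o(\sqrt n)$.

$(H_3)$ $\sum_i|x_i|^2=O(n)$.

$(H_4)$ The density $f$ is absolutely continuous, $I<\infty$, and $f'/f$ is monotone.

$(H_5)$ The initial estimator satisfies $\sqrt n\,\widehat\beta_n=O_p(1)$.

**Remark 2.1.** Conditions $(H_2)$–$(H_5)$ are those of KAD. They expand $h$ in a basis of functions $2^{j/2}\psi(2^ju-k)$, with $\psi$ compactly supported and having three bounded derivatives. Condition $(H_1)$ retains the properties of such a basis that we need. Adjoining the constant function is harmless, because its true and estimated coefficients are both zero. The condition holds for periodized $C^1$ Daubechies wavelets and for the $C^1$ interval bases of Cohen et al. (1993), with the coarsest scaling functions placed at level 0.

For any absolutely continuous density $g$ with $I(g)<\infty$, the Cauchy–Schwarz inequality and the definition of $I(g)$ give

$$\|g\|_\infty\le\|g'\|_1\le I(g)^{1/2},\qquad \|g'\|_2^2\le\|g\|_\infty I(g). \tag{2.1}$$

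In particular $g(\pm\infty)=0$. If $G$ is its distribution function, then $\int h_G=0$ and $\|h_G\|_2^2=I(g)$. Under $(H_4)$ the monotone function $h$ is nondecreasing, since it has mean zero and $\int_0^uh=-f(F^{-1}(u))\le0$.

For $t\in\mathbb R^p$, let $R_i(t)$ be the rank of $e_i(t)=y_i-x_i^Tt/\sqrt n$, with ties broken by index. For a function $v$ on $[0,1]$, put

$$S(v,t)=\frac1{\sqrt n}\sum_i x_i\,v\Big(\frac{R_i(t)}{n+1}\Big),\qquad \Delta(t)=-\frac1{\sqrt n}\sum_i x_i\frac{f'}{f}(e_i(t)),$$

and let $W(t)=\big(\int_0^1|S(1_{(u,1]},t)|^2du\big)^{1/2}$.

**Lemma 2.2.** *Assume $(H_3)$ and $(H_4)$.*

(a) *For every $t$ and every absolutely continuous $v$, we have $|S(v,t)|\le W(t)\|v'\|_2$. Moreover, $W(0)=O_p(1)$.*

(b) *Let $v_n$ be nonrandom and absolutely continuous, with $\|v_n'\|_2=o(n^{1/4})$ and $v_n\to\lambda h$ in $L^2$ for some $\lambda\in\mathbb R$. Then $S(v_n,0)=\lambda\Delta(0)+o_p(1)$.*

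*Proof.* Since $\sum x_i=0$, any exchangeable square integrable $\xi_1,\dots,\xi_n$ satisfy

$$E\Big|\frac1{\sqrt n}\sum_i x_i\xi_i\Big|^2=\frac1n\sum_i|x_i|^2\,(E\xi_1^2-E\xi_1\xi_2)\le C\,E\xi_1^2. \tag{2.2}$$

(a) As $S(1,t)=0$, we have $S(v,t)=\int_0^1v'(u)S(1_{(u,1]},t)\,du$, and Cauchy–Schwarz gives the inequality. Applying (2.2) to indicators gives $EW(0)^2\le C$.

(b) Write $R_i=R_i(0)$ and $u_i=F(\varepsilon_i)$. Given $R_1=r$, the variable $u_1$ is Beta$(r,n+1-r)$, with mean $r/(n+1)$ and variance at most $1/n$. Also $|v_n(u)-v_n(u')|^2\le\|v_n'\|_2^2|u-u'|$. Hence $\xi_i=v_n(R_i/(n+1))-\lambda h(u_i)$ satisfies

$$E\xi_1^2\le 2n^{-1/2}\|v_n'\|_2^2+2\|v_n-\lambda h\|_2^2\to0 .$$

Now apply (2.2). □

The inequality in (a) holds for every sample, so $v$ may depend on the data.

Let $F_n(z;b)=n^{-1}\sum_i1\{\varepsilon_i\le z+x_i^Tb\}$ be the empirical distribution function of the residuals at slope $b$. Its expectation is $G_b(z)=n^{-1}\sum_iF(z+x_i^Tb)$. The next lemma is the usual Vapnik–Chervonenkis bound for half-spaces.

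**Lemma 2.3.** *The variable $\delta_n=\sup_{b,z}|F_n(z;b)-G_b(z)|$ satisfies $E\delta_n^2=O(n^{-1}\log n)$.*

*Proof.* Let $\sigma_i$ be independent random signs. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6) gives

$$E\delta_n^2\le4E\sup_{b,z}\Big|\frac1n\sum_i\sigma_i1\{\varepsilon_i\le z+x_i^Tb\}\Big|^2 .$$

Half-spaces cut at most $(n+1)^{p+2}$ subsets out of the $n$ points $(x_i,\varepsilon_i)\in\mathbb R^{p+1}$. Conditionally on the errors, Hoeffding's inequality shows that the squared supremum exceeds $s$ with probability at most $\min\{1,2(n+1)^{p+2}e^{-ns/2}\}$. Integrate over $s>0$. □

We turn to the wavelets. Let $j_1=j_1(n)\to\infty$ be the resolution level and put $J=2^{j_1}$. Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{\psi_{jk}:j\le j_1\}$, and put $h_n=Ph$.

If $v_j=\sum_kc_k\psi_{jk}$, then $|v_j'|^2\le A\sum_kc_k^2|\psi_{jk}'|^2$ by $(H_1)$. Thus $\|v_j'\|_\infty\le C2^{3j/2}\|v_j\|_2$ and $\|v_j'\|_2\le C2^j\|v_j\|_2$. Summing over $j\le j_1$ gives the Bernstein inequalities

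$$\|v'\|_\infty\le CJ^{3/2}\|v\|_2,\qquad\|v'\|_2\le CJ\|v\|_2\qquad(v\in V). \tag{2.3}$$

The same sum gives $\|h_n'\|_2=o(J)$, because the level $j$ component of $h$ tends to zero in $L^2$.

The function $h_n$ need not be monotone. The following lemma, which is needed only for the one-step estimator, makes up for this.

**Lemma 2.4.** *Assume $(H_1)$ and $(H_4)$. There are a constant $c$ and nonrandom absolutely continuous functions $m_n$ such that, for large $n$,*

$$m_n'\ge|h_n'|\ \text{ a.e.},\qquad \|m_n'\|_2=O(J),\qquad m_n\to ch\ \text{ in }L^2 .$$

*Proof.* Let $a=A/J$, with $n$ so large that $a<1/2$ and $P1=1$. Fix $u\in(a,1-a)$ and let $T=(u-a,u+a)$. If $w\in L^2$ vanishes on $T$, then $Pw$ vanishes on the middle half of $T$. Indeed, $w-Pw$ involves only levels $j>j_1$, and any wavelet of such a level whose support meets the middle half is supported in $T$, so its coefficient is zero.

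Therefore $h_n'(u)$ is the derivative at $u$ of $P[(h-h(u))1_T]$. By (2.3) and the monotonicity of $h$,

$$|h_n'(u)|\le CJ^{3/2}\sqrt{2a}\,\{h(u+a)-h(u-a)\}=c\,\frac{h(u+a)-h(u-a)}{2a},$$

where $c=C(2A)^{3/2}$. The right side is a.e. the derivative of the moving average

$$m_n(u)=\frac c{2a}\int_{u-a}^{u+a}h,\qquad a\le u\le1-a .$$

Extend $m_n$ continuously to $[0,1]$ by setting $m_n'=|h_n'|$ on the two end intervals. Then $m_n'\ge|h_n'|$ and $\|m_n'\|_2\le c\|h\|_2/a+\|h_n'\|_2=O(J)$.

Continuity of translation in $L^2$ gives $\int_a^{1-a}(m_n-ch)^2\to0$. On $[0,a]$,

$$|m_n|\le c(2a)^{-1/2}\|h1_{(0,2a)}\|_2+a^{1/2}\|h_n'\|_2=o(a^{-1/2}),$$

so $\int_0^a(m_n-ch)^2\to0$. The interval $[1-a,1]$ is treated in the same way. □

## 3 Estimation of the Score Function

Write $\widehat F=F_n(\cdot\,;\widehat\beta_n)$ and let $\theta=\theta_n>0$ be a bandwidth. The estimator of KAD is $\widehat h=\sum_{j\le j_1}\sum_k\widehat C_{jk}\psi_{jk}$, where

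$$\widehat C_{jk}=\frac1{\theta^2}\int\big\{2\psi_{jk}(\widehat F(z))-\psi_{jk}(\widehat F(z+\theta))-\psi_{jk}(\widehat F(z-\theta))\big\}\widehat F(z)\,dz. \tag{3.1}$$

(They also suggest a numerical approximation to this integral. Their proofs, like ours, concern the integral itself.)

Let $\nabla w(z)=\{w(z+\theta)-w(z)\}/\theta$. For any distribution function $G$, the function $\nabla G$ is a probability density. Define

$$B(G,v)=\int\nabla(v\circ G)\,\nabla G\,dz,\qquad v\in C^1[0,1].$$

The braces in (3.1) equal $\theta\{w(z-\theta)-w(z)\}$, where $w=\nabla(\psi_{jk}\circ\widehat F)$ has compact support. A shift of the variable of integration gives $\widehat C_{jk}=B(\widehat F,\psi_{jk})$. By linearity,

$$\langle\widehat h,v\rangle=B(\widehat F,v)\qquad(v\in V). \tag{3.2}$$

**Lemma 3.1.** *Assume $(H_1)$. For every sample, and every distribution function $G$ with an absolutely continuous density $g$ satisfying $I(g)\le I<\infty$,*

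$$\|\widehat h-Ph_G\|_2\le C\big(J\theta+J^{3/2}\theta^{-1}\|\widehat F-G\|_\infty\big), \tag{3.3}$$

*where $C$ depends only on $A$ and $I$.*

*Proof.* Let $v\in V$. We have

$$B(\widehat F,v)-B(G,v)=\int\nabla(v\circ\widehat F)\,\nabla(\widehat F-G)+\int\nabla(v\circ\widehat F-v\circ G)\,\nabla G .$$

Since $|\nabla(v\circ\widehat F)|\le\|v'\|_\infty\nabla\widehat F$, and $\nabla\widehat F$ and $\nabla G$ are probability densities,

$$|B(\widehat F,v)-B(G,v)|\le4\theta^{-1}\|v'\|_\infty\|\widehat F-G\|_\infty. \tag{3.4}$$

Next put $w=(v\circ G)'=v'(G)g$, so that $\|w\|_2^2\le\|g\|_\infty\|v'\|_2^2$. Integration by parts gives

$$\langle h_G,v\rangle=-\int v(G)g'=\int wg. \tag{3.5}$$

Writing each difference quotient as an average of derivatives gives

$$B(G,v)=\int_0^1\!\!\int_0^1\!\!\int w(z)\,g(z+\theta(s-s'))\,dz\,ds\,ds' .$$

As $\|g(\cdot+d)-g\|_2\le|d|\,\|g'\|_2$, we obtain from (2.1)

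$$|B(G,v)-\langle h_G,v\rangle|\le\theta\|w\|_2\|g'\|_2\le I\theta\|v'\|_2. \tag{3.6}$$

Add (3.4) and (3.6), use (3.2) and (2.3), and take the supremum over $v\in V$ with $\|v\|_2=1$. □

Our conditions on the tuning constants involve only

$$\rho_n=J\theta+J^{3/2}\theta^{-1}\sqrt{n^{-1}\log n}.$$

We need $\rho_n\to0$ for the score and $J\rho_n\to0$ for the slope. Either condition implies $J=o(n^{1/5})$, as one sees by multiplying the two terms of $\rho_n$.

**Remark 3.2.** These conditions include those of KAD, who take $M_n\theta^2\to0$ and $M_n/\theta^2=o(\sqrt n)$, with $j_1\to\infty$ understood. For their Theorem 3.3 they choose $(j_1+1)2^{4j_1+1}<M_n^2$, so $K=J$ satisfies $K^2<M_n$. For the slope they choose $2^{4j_1+1}<M_n$, so $K=J^2$ satisfies $K^2<M_n$. In either case $K\theta\to0$ and, for large $n$,

$$K^{3/2}/\theta\le(M_n/\theta^2)^{3/4}=o(n^{3/8}).$$

Hence $\rho_n\to0$ in the first case and $J\rho_n\to0$ in the second.

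**Theorem 3.3.** *Assume $(H_1)$–$(H_5)$, $J\to\infty$ and $\rho_n\to0$. Then*

$$\|\widehat h-h_n\|_2=O_p(\rho_n)\qquad\text{and}\qquad E\|\widehat h-h\|_2^2\to0 .$$

*Proof.* By Lemma 2.3, $(H_3)$ and $(H_5)$,

$$\|\widehat F-F\|_\infty\le\delta_n+\|f\|_\infty|\widehat\beta_n|\,\frac1n\sum_i|x_i|=O_p\big(\sqrt{n^{-1}\log n}\big).$$

Lemma 3.1 with $G=F$ gives the first assertion, and so $\|\widehat h-h\|_2=o_p(1)$.

For the second, take $G=G_{\widehat\beta_n}$. This is a mixture of translates of $F$, so its Fisher information is at most $I$ by Cauchy–Schwarz. Lemma 3.1 gives $\|\widehat h\|_2\le\sqrt I+\zeta_n$, where $\zeta_n=C(J\theta+J^{3/2}\delta_n/\theta)$ has $E\zeta_n^2=O(\rho_n^2)$. Thus

$$\|\widehat h-h\|_2\le\min\{\|\widehat h-h\|_2,\,2\sqrt I\}+\zeta_n ,$$

and the first term tends to zero in mean square by bounded convergence. □

## 4 Estimation of the Slope

Let $X$ be the design matrix. Throughout this section we assume

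$$n^{-1}X^TX\to\Sigma,\qquad J\to\infty,\qquad J\rho_n\to0. \tag{4.1}$$

The rank statistic with estimated scores is $\widehat U_n(b)=S(\widehat h,\sqrt n\,b)$. By (2.3) and Theorem 3.3, the random part $r=\widehat h-h_n$ of the score satisfies

$$\|r'\|_2=O_p(J\rho_n)=o_p(1). \tag{4.2}$$

**Theorem 4.1.** *Under $(H_1)$–$(H_5)$ and (4.1),*

$$\widehat U_n(0)=\Delta(0)+o_p(1)\xrightarrow{d}N(0,I\Sigma).$$

*Proof.* Lemma 2.2(a) and (4.2) give $S(r,0)=o_p(1)$. Since $\|h_n'\|_2=o(J)=o(n^{1/4})$, Lemma 2.2(b) gives $S(h_n,0)=\Delta(0)+o_p(1)$. Finally, $\Delta(0)$ is a weighted sum of i.i.d. variables with mean $0$ and variance $I$, and $(H_2)$ and $(H_3)$ give Lindeberg's condition. □

With $\tau=1/I$, the one-step estimator of KAD is

$$\widehat\beta_F^{\,*}=\widehat\beta_n+\tau\sqrt n\,(X^TX)^{-1}\widehat U_n(\widehat\beta_n). \tag{4.3}$$

To analyze it we use the local asymptotic normality of the linear model with known $f$ (Hájek and Šidák, 1967, Sections VI.1–VI.2), in the following form. Let $Q_t$ be the law of the sample when the slope is $t/\sqrt n$, and let $L(t)=\sum_i\log f(e_i(t))$. Suppose that $f$ is absolutely continuous with $I<\infty$, that $(H_2)$ holds, and that $n^{-1}X^TX$ tends to a positive definite $\Sigma$. Then for each fixed $t$,

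$$L(t)-L(0)=t^T\Delta(0)-\tfrac12I\,t^T\Sigma t+o_p(1)\quad\text{under }Q_0. \tag{4.4}$$

By Le Cam's first lemma, $Q_t$ and $Q_0$ are then mutually contiguous, so $o_p(1)$ and $O_p(1)$ mean the same under both.

**Theorem 4.2.** *Assume $(H_1)$–$(H_5)$ and (4.1), with $\Sigma$ positive definite. Then*

$$\sqrt n\,(\widehat\beta_F^{\,*}-\beta)=(I\Sigma)^{-1}\Delta(0)+o_p(1)\xrightarrow{d}N\big(0,(I\Sigma)^{-1}\big).$$

*In particular, $\widehat\beta_F^{\,*}$ is asymptotically efficient.*

*Proof.* Take $m_n$ and $c$ from Lemma 2.4, and put $q(u)=\int_0^u|r'|$. Then

$$\widehat h=(m_n+h_n+q+r)-(m_n+q). \tag{4.5}$$

Each bracket is a nondecreasing function $v=v_n+w$, where $\|w'\|_2=o_p(1)$ by (4.2) and $v_n$ satisfies the conditions of Lemma 2.2(b). The values of $\lambda$ are $c+1$ and $c$, respectively. For such a $v$ we show that

$$D(t)=S(v,t)-\lambda\{\Delta(0)-I\Sigma t\}$$

tends to zero in probability, first for fixed $t$ and then uniformly on balls.

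*Fixed $t$.* Under $Q_t$ the $e_i(t)$ are i.i.d. with density $f$. So Lemma 2.2 and (4.4) give, for fixed $s$,

$$W(t)=O_p(1),\qquad S(v_n,t)=\lambda\Delta(t)+o_p(1),$$

$$L(t+s)-L(t)=s^T\Delta(t)-\tfrac12I\,s^T\Sigma s+o_p(1).$$

By contiguity these relations also hold under $Q_0$. Comparing the last one with (4.4) at $t+s$ and at $t$, for coordinate vectors $s$, yields $\Delta(t)=\Delta(0)-I\Sigma t+o_p(1)$. Since $|S(w,t)|\le W(t)\|w'\|_2=o_p(1)$, we have $D(t)=o_p(1)$.

*Uniformity.* Put $a_i(t)=v(R_i(t)/(n+1))$. As $v$ is nondecreasing, the rearrangement inequality gives $\sum_i\{a_i(t)-a_i(s)\}e_i(t)\ge0$. Adding the same inequality with $s$ and $t$ exchanged gives $\{S(v,t)-S(v,s)\}^T(t-s)\le0$. Hence

$$D(t)^T(t-s)\le D(s)^T(t-s)+C|t-s|^2. \tag{4.6}$$

Fix $K,\eta>0$ and a finite $\eta$-net $N$ of the ball of radius $K+2\eta$. If $|t|\le K$ and $D(t)\ne0$, choose $s\in N$ within $\eta$ of $t-2\eta D(t)/|D(t)|$. Then $|t-s|\le3\eta$, and the left side of (4.6) is at least $\eta|D(t)|$. Therefore

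$$\sup_{|t|\le K}|D(t)|\le3\max_{s\in N}|D(s)|+9C\eta=o_p(1)+9C\eta .$$

Since $\eta$ is arbitrary, the supremum is $o_p(1)$.

By $(H_5)$ we may now put $t=\sqrt n\,\widehat\beta_n$. Subtracting the results for the two brackets in (4.5) gives

$$\widehat U_n(\widehat\beta_n)=\Delta(0)-I\Sigma\sqrt n\,\widehat\beta_n+o_p(1). \tag{4.7}$$

Substitution in (4.3) gives the stated expansion, and Theorem 4.1 gives the limit law. □

KAD print the covariances in Theorems 4.1 and 4.2 as $\Sigma$ and $\tau^2\Sigma^{-1}$. Those expressions belong to the convention in which the scores are divided by $\sqrt I$ and $\tau=I^{-1/2}$. With their definitions (1.2) and $\tau=1/I$, they must be corrected to $I\Sigma$ and $\tau\Sigma^{-1}$, as above. The estimator (4.3) is the same under both conventions.

**Theorem 4.3.** *Let $\widehat\tau^{-1}=\|\widehat h\|_2^2$. Under the conditions of Theorem 3.3, $\widehat\tau^{-1}\to\tau^{-1}$ in probability. Under the conditions of Theorem 4.2, its conclusion remains true when $\widehat\tau$ replaces $\tau$ in (4.3).*

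*Proof.* We have $\big|\|\widehat h\|_2-\sqrt I\big|\le\|\widehat h-h\|_2=o_p(1)$. The second assertion follows because $\widehat U_n(\widehat\beta_n)=O_p(1)$ by (4.7). □

## 5 Discussion

The proof separates the estimated score into the nonrandom projection $h_n$ and a remainder whose derivative is small in $L^2$. Lemma 2.2(a) bounds the contribution of the remainder however it depends on the data, so no sample splitting is needed. The decomposition (4.5) gives uniformity in the slope, so the initial estimator need not be discretized and no rate is required in $(H_2)$.

Monotonicity of $f'/f$ enters only through Lemma 2.4. Theorems 3.3 and 4.1 and the consistency of $\widehat\tau$ therefore hold, under the remaining conditions, for every absolutely continuous density with finite Fisher information. We make no such claim for Theorem 4.2.

## References

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.*, **2**:63–74.

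Cohen, A., Daubechies, I., and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.*, **1**:54–81.

Dionne, L. (1981). Efficient nonparametric estimators of parameters in the general linear hypothesis. *Ann. Statist.*, **9**:457–464.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.*, **32**:506–523.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.*, **39**:325–346.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. Academia, Prague.

Heiler, S. and Willers, R. (1988). Asymptotic normality of R-estimates in the linear model. *Statistics*, **19**:173–184.

Hettmansperger, T. P. and McKean, J. W. (1998). *Robust Nonparametric Statistical Methods*. Edward Arnold, London.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, **43**:1449–1458.

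Jurečková, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. *Ann. Math. Statist.*, **40**:1889–1900.

Kwessi, E. (2011). *Efficient Rank Regression with Wavelet Estimated Scores*. Dissertation, Auburn University.

Kwessi, E., Abebe, A., and De Souza, G. Efficient rank regression with wavelet estimated scores. Manuscript, Trinity University and Auburn University.

Naranjo, J. D. and McKean, J. W. (1997). Rank regression with estimated scores. *Statist. Probab. Lett.*, **33**:209–216.

Tu, J., Wu, S., Zhang, Y., and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

van Eeden, C. (1970). Efficiency-robust estimation of location. *Ann. Math. Statist.*, **41**:172–181.
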